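# The Multiscale Single-Index Model: A One-Statistic Analysis of Online SGD under MSE Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai and Bruna proved that online spherical SGD on the MSE loss learns the Multiscale Single-Index Model with two hidden layers. Weak recovery takes $O(d\log^2 d)$ samples, and accuracy $\varepsilon$ takes $O(d\log(1/\varepsilon))$ more. We give a short, self-contained proof under the same assumptions. It follows one scalar, the product of the two overlaps minus a fourth-moment penalty. This scalar obeys a single logistic drift inequality from random initialization to the teacher, and two applications of a martingale inequality finish the proof. The argument also lowers the cost of weak recovery to $O(d\log d)$ samples, and lowers the failure probability of strong recovery to $O(1/d)$, uniformly in $\varepsilon$.

## 1 Introduction

Much of the theory of feature learning concerns shallow networks with Gaussian inputs. There, rotation invariance reduces training to the evolution of a few overlaps between student and teacher. Depth breaks this reduction, because the second layer receives features that are not Gaussian and that change during training.

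The Multiscale Single-Index Model (MSIM) [9, 3] is a simple model in which this difficulty appears. For two hidden layers, Dai and Bruna [4, Theorem 3.1] showed that joint online SGD on the MSE loss recovers both planted directions. Their proof has four stages: two phases of weak recovery, entry into a neighborhood of the teacher, and contraction inside it. It tracks the sum and the difference of the overlaps, the $\ell_3$ and $\ell_\infty$ norms of the second layer, and a geodesic distance. The last stage rests on an analysis of the Riemannian Hessian.

In this work we replace these five quantities by one, and the four stages by one inequality. No balance between the overlaps, coordinatewise concentration or Hessian estimate is needed.

**Related Works.** The closest work is [4], which contains the only earlier proof that we know of. We keep four of its ideas and prove what we need of them:

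- Gaussian integration by parts for the first layer;
- a leave-one-out expansion for the second layer;
- positivity of the Hermite series of the Gaussian model;
- the vanishing of the gradient noise at the teacher.

Our fourth-moment computation is a relative of its third-moment estimate.

Bruna [3] treats the correlation loss at any fixed depth and reaches overlap $1-o_d(1)$. His Edgeworth expansions use the cancellation in signed power sums of random directions, and we use the cubic case of that idea. Propagation of delocalization along SGD appears there and in the work of Gheissari and Jagannath [7]. The drift and martingale approach to online SGD follows Ben Arous, Gheissari and Jagannath [2]; see [10] for non-Gaussian inputs. Lemma D.1 combines Lindeberg's replacement argument with the first terms of the classical cumulant expansion [1, 8]. Lemma D.3 is a weak form of the Dubins–Savage inequality [5]. Our contribution is the statistic (3) and the one-step estimate (4).

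**Notation:** We write $\|\cdot\|$ and $\|\cdot\|_p$ for the Euclidean and $\ell_p$ norms of a vector, and $\|\cdot\|_{L^p}$ for the norm of a random variable. Also $x_+=\max\{x,0\}$, and $P_v=I-vv^\top$ for a unit vector $v$. Unless stated otherwise, constants, including those in $\lesssim$ and $O(\cdot)$, depend only on the activations and on $c_{\rm init}$ in (A4).

## 2 The Multiscale Single-Index Model

The input $X$ consists of $d$ independent patches $x_1,\dots,x_d\sim N(0,I_d)$. For $\beta,\theta\in\mathbb S^{d-1}$, the network computes

$$
f_{\beta,\theta}(X)=\psi\Big(\sum_{i=1}^d\theta_i\,\phi(x_i\cdot\beta)\Big).
$$

Thus $\beta$ acts within each patch and $\theta$ acts across patches. Labels come from a teacher $f_{\beta^*,\theta^*}$.

We use assumptions (A1)–(A4) of [4], recalled in Appendix A. The activations are smooth and have nonzero first Hermite coefficients. The directions $\theta_0,\theta^*$ are uniformly random, and both initial overlaps are positive and of order $d^{-1/2}$.

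## 3 Main Result

### 3.1 Setup

Let $\ell=(f_{\beta,\theta}(X)-f_{\beta^*,\theta^*}(X))^2$, and denote the *negative* spherical gradients by $g^\beta=-P_\beta\nabla_\beta\ell$ and $g^\theta=-P_\theta\nabla_\theta\ell$. A step of size $\delta$ draws a fresh input and sets

$$
\beta^+=\frac{\beta+\delta g^\beta}{\sqrt{1+\delta^2\|g^\beta\|^2}},\qquad
\theta^+=\frac{\theta+\delta g^\theta}{\sqrt{1+\delta^2\|g^\theta\|^2}}. \tag{1}
$$

The overlaps are $\rho=\beta\cdot\beta^*$ and $\chi=\theta\cdot\theta^*$. A subscript $t$ denotes the value after $t$ steps. We write $\mathcal F_t$ for the history up to that time and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**Theorem 3.1.** *Assume (A1)–(A4). There are constants $c_0,C,d_0>0$ such that the following holds for $d\ge d_0$ and every initialization in the event $\mathcal E_0$ of Appendix A.*

- *Weak Recovery. Take $0<\delta\le c_0/d$ and $T=\lceil C\delta^{-1}\log d\rceil$. There is an event $\mathcal W\in\mathcal F_T$, of probability at least $1-C\delta d$, on which $\min\{\rho_T,\chi_T\}\ge 1/2$.*
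- *Strong Recovery. From time $T$, use any step size $0<\delta'\le c_0/d$. On $\mathcal W$, conditionally on $\mathcal F_T$, with probability at least $1-C/d$,*

$$
\min\{\rho_t,\chi_t\}\ge1-\varepsilon
\quad\text{for all }\varepsilon\in(0,\tfrac12]\text{ and all }t\ge T+\frac{C}{\delta'}\log\frac1\varepsilon .
$$

The step sizes in [4] are $\delta=c_0\varepsilon/(d\log d)$ and $\delta'\asymp1/d$. With these choices, weak recovery takes $O_\varepsilon(d\log^2d)$ samples and fails with probability $O(\varepsilon)$. Strong recovery takes $O(d\log(1/\varepsilon))$ more and fails with probability $O(1/d)$, within the bound $O(\log(1/\varepsilon)/d)$ stated there. Theorem 3.1 therefore contains the main theorem of [4].

We add three remarks.

- *On the step size.* The constant schedule $\delta=\delta'=c_0\varepsilon_0/d$ is allowed. It gives weak recovery in $O_{\varepsilon_0}(d\log d)$ samples, with failure probability $O(\varepsilon_0)$.
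- *On the initialization.* Any $c_{\rm init}>0$ is allowed in (A4). The proof in [4] takes this constant sufficiently large.
- *On the sup norm.* The formal weak recovery theorem of [4] also records a bound on $\|\theta_t\|_\infty$ for use in its later stages. Our proof does not need that bound. Appendix E derives it for completeness.

### 3.2 Main Elements of the Proof

This section is an outline, and the complete proof is in Appendices B–D.

If the features were Gaussian, then on positive overlaps the gradient flow would satisfy $\dot\rho\ge\mu\chi(1-\rho^2)$ and $\dot\chi\ge\mu\rho(1-\chi^2)$ for a constant $\mu>0$. Put $m=\rho\chi$. Since $2m\le\rho^2+\chi^2$,

$$
\chi^2(1-\rho^2)+\rho^2(1-\chi^2)=\rho^2+\chi^2-2m^2\ge(\rho^2+\chi^2)(1-m). \tag{2}
$$

Hence $\dot m\ge2\mu m(1-m)$. The product grows logistically, however unequal its factors are.

The true drift is close to the Gaussian one when $\theta$ is close, in $\ell_4$, to the plane $\mathcal P=\operatorname{span}(\theta_0,\theta^*)$. The Gaussian flow never leaves this plane, so we penalize departures from it. Let $\Pi$ be the orthogonal projection onto $\mathcal P^\perp$, let $\nu>0$ be a small constant, and define

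$$
Y=\rho_+\chi_+-\nu^{-4}\|\Pi\theta\|_4^4. \tag{3}
$$

The penalty is zero at initialization, so $Y_0\gtrsim1/d$. A lower bound on $Y$ gives both positive overlaps and the delocalization needed at that level of overlap. Proposition C.1 shows that whenever $Y\gtrsim1/d$,

$$
Y^+\ge Y+\delta\xi,\qquad
\mathbb E\xi\ge\frac\mu2\,Y(1-Y),\qquad
\mathbb E\xi^2\le C(1-Y)\,\mathbb E\xi. \tag{4}
$$

#### 3.2.1 Weak Recovery

Put $\Lambda=1+\mu\delta/16$. While $Y_t<1/2$, the process $\Lambda^{-t}Y_t$ drifts upward, and by (4) its noise has variance $O(\delta)$ times its drift. It therefore falls to $Y_0/2$ with probability only $O(\delta/Y_0)$. Otherwise $Y_t$ reaches $1/2$ in $O(\delta^{-1}\log d)$ steps.

#### 3.2.2 Strong Recovery

Starting from $Y_0\ge1/2$, the same reasoning applies to $\Lambda^t(1-Y_t)$. This process stays below $3/4$ for all time, except with probability $O(\delta)$.

## 4 Conclusions and Future Directions

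With two hidden layers, both weak and strong recovery follow from one inequality for a penalized product of overlaps. The penalty removes the need to propagate delocalization separately along the trajectory. We do not treat greater depth or localized teachers. At greater depth the initial signal is smaller, and it remains to be seen whether a similar statistic exists for the MSE loss.

# Appendix

## A Formalized Assumptions

Let $G\sim N(0,1)$. The class $C_b^k$ consists of the $C^k$ functions that are bounded together with their derivatives up to order $k$.

- **(A1) Normalization.** $\mathbb E\phi(G)=0$ and $\mathbb E\phi(G)^2=1$.
- **(A2) Non-degeneracy.** $a_1=\mathbb E\phi'(G)\ne0$ and $\alpha_1=\mathbb E\psi'(G)\ne0$.
- **(A3) Regularity.** $\phi\in C^3(\mathbb R)$ has bounded derivatives of orders one to three, and $\psi\in C_b^4(\mathbb R)$.
- **(A4) Initialization.** $\theta_0$ and $\theta^*$ are independent and uniform on $\mathbb S^{d-1}$. For fixed $0<c_{\rm init}<C_{\rm init}$, we condition on

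$$
\mathcal E_{\rm ov}=\big\{\rho_0,\chi_0\in[c_{\rm init}d^{-1/2},\,C_{\rm init}d^{-1/2}]\big\}.
$$

The samples are independent of the teacher and of the initialization. We set $\mu=a_1^2\alpha_1^2$ and $\gamma=\min\{1,c_{\rm init}^2\}$.

Call $\mathcal P$ *flat* if all unit vectors $v,v',v''\in\mathcal P$ satisfy

$$
\|v\|_4\le3d^{-1/4},\qquad \Big|\sum_iv_iv_i'v_i''\Big|\le8d^{-3/4}. \tag{5}
$$

We define $\mathcal E_0=\mathcal E_{\rm ov}\cap\{\mathcal P\text{ is flat}\}$.

**Remark A.1.** Under uniform initialization, $\mathcal E_{\rm ov}$ has probability bounded below for large $d$. By Lemma B.1, flatness removes from it an event of probability $O_k(d^{-k})$, for every $k$. The initialization event of [4] is likewise $\mathcal E_{\rm ov}$ minus an event of probability at most $d^{-k}$. Conditioning on any of these three events therefore gives the same probabilities up to $O_k(d^{-k})$.

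## B Proof of the Population Estimates

Besides Gaussian integration by parts, we use two standard facts. The first is a consequence of the Marcinkiewicz–Zygmund inequality: for independent centered $\zeta_i$ and $p\ge2$,

$$
\Big\|\sum_i\zeta_i\Big\|_{L^p}^2\le C_p\sum_i\|\zeta_i\|_{L^p}^2. \tag{6}
$$

The second is the Hermite covariance formula. If $f$ has normalized Hermite coefficients $f_k$, and $G,G'$ are jointly Gaussian standard variables with correlation $c\in[0,1]$, then

$$
\mathbb E f(G)f(G')=\sum_{k\ge0}f_k^2c^k\ge f_0^2+f_1^2c. \tag{7}
$$

### B.1 Initialization Event

**Lemma B.1 (A random plane is flat).** *For every $k$, the plane $\mathcal P$ is flat with probability $1-O_k(d^{-k})$.*

*Proof.* Write $\mathcal P=\operatorname{span}(y,y')$, with $y,y'$ independent standard Gaussian vectors. By (6) and Markov's inequality, with the stated probability, every monomial $M$ of degree two, three or four satisfies

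$$
\Big|\sum_iM(y_i,y_i')-d\,\mathbb EM(y_1,y_1')\Big|\le d^{3/4}.
$$

For $d\ge256$, the quadratic monomials give $\|ay+a'y'\|^2\ge(a^2+a'^2)d/2$. A unit vector $ay+a'y'$ thus has $|a|+|a'|\le2d^{-1/2}$. Moreover $\|y\|_4^4,\|y'\|_4^4\le4d$, and the cubic monomials have mean zero. The triangle inequality and trilinearity now give (5). ∎

### B.2 General Results on the Drift

Fix a state $(\beta,\theta)$ with $\rho,\chi\ge0$. Expectations are over one fresh input. Write $u_i=x_i\cdot\beta$ and $z_i=\phi(u_i)$, and define $u_i^*,z_i^*$ in the same way from $\beta^*$. Put

$$
\Delta_i=\theta_i^*z_i^*-\theta_iz_i,\qquad
V_i=(\theta_iz_i,\Delta_i),\qquad
V=\sum_iV_i=(S,\Delta).
$$

The $V_i$ are independent and centered. With $F(s,y)=2\big(\psi(s+y)-\psi(s)\big)\psi'(s)$, the gradients are

$$
g^\theta=F(V)P_\theta z,\qquad
g^\beta=F(V)\sum_i\theta_i\phi'(u_i)P_\beta x_i. \tag{8}
$$

Both $F$ and $H=\partial_yF=2\psi'(s)\psi'(s+y)$ belong to $C_b^3(\mathbb R^2)$.

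We measure the distance to the teacher by $D$, and the size of coordinate $i$ by $w_i$ and $\sigma_i$:

$$
D=\sqrt{1-\rho\chi},\qquad w_i=|\theta_i|+|\theta_i^*|,\qquad \sigma_i=|\theta_i-\theta_i^*|+Dw_i .
$$

Then $\|\theta-\theta^*\|^2$, $\|\beta-\beta^*\|^2$, $1-\rho^2$ and $1-\chi^2$ are all at most $2D^2$, and $\|\sigma\|\lesssim D$. The non-Gaussian errors are measured by

$$
h=\|\theta\|_4+\|\theta^*\|_4,\qquad
\Gamma=h^4+\max_{0\le k\le3}\Big|\sum_i\theta_i^k(\theta_i^*)^{3-k}\Big|.
$$

Note that $\|w\|_\infty\le\|w\|_4\le h$ and $\|w\|\le2$.

**Lemma B.2 (Population drift).** *There is a constant $h_0>0$ such that, if $\rho,\chi\ge0$ and $h\le h_0$, then*

$$
\mathbb Eg^\beta\cdot\beta^*\ge(1-\rho^2)(\mu\chi-C\Gamma),\qquad
\mathbb Eg^\theta=\lambda(\theta^*-\chi\theta)+r,
$$

*where $\lambda\ge\mu\rho$, $\|r\|\lesssim h^2$ and $|r\cdot\theta^*|\lesssim\min\{\Gamma,hD^2\}$.*

*Proof.* **Step 1: positive coefficients.** By (7),

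$$
\kappa:=\mathbb Ez_iz_i^*\ge a_1^2\rho,\qquad
\kappa':=\mathbb E\phi'(u_i)\phi'(u_i^*)\ge a_1^2.
$$

The pair $(S,S+\Delta)$ has unit variances and correlation $\kappa\chi\in[0,1]$. Compare it with a Gaussian pair by Lemma D.1(a), using $\sum_iw_i^3\le4h$, and apply (7) to $\psi'$. For small $h_0$ this gives

$$
A:=\mathbb EH(V)\ge2\alpha_1^2-Ch\ge\alpha_1^2 .
$$

**Step 2: the first layer.** Moving $x_i$ in the direction $P_\beta\beta^*$ leaves $u_i$ fixed and changes $u_i^*$ at rate $1-\rho^2$. Gaussian integration by parts in (8) therefore gives

$$
\mathbb Eg^\beta\cdot\beta^*=(1-\rho^2)\sum_i\theta_i\theta_i^*\,\mathbb E\big[H(V)\phi'(u_i)\phi'(u_i^*)\big].
$$

Apply Lemma D.1(b) to $H$ and $\zeta_i=\phi'(u_i)\phi'(u_i^*)-\kappa'$. The last expectation equals $A\kappa'+L(\theta_i,\theta_i^*)+O(w_i^2)$, where the linear form $L$ has bounded coefficients that do not depend on $i$. The sum is thus $A\kappa'\chi+O(\Gamma)$, and $A\kappa'\ge\mu$.

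**Step 3: the second layer.** Apply Lemma D.1(b) to $F$ and $\zeta_i=z_i$:

$$
\tilde r_i:=\mathbb E[F(V)z_i]-\mathbb E\nabla F(V)\cdot\mathbb E[V_iz_i]
=Q(\theta_i,\theta_i^*)+O(w_i^3). \tag{9}
$$

Here $\mathbb E[V_iz_i]=(\theta_i,\kappa\theta_i^*-\theta_i)$. Hence $\mathbb E[F(V)z]$ equals $A\kappa\theta^*+\tilde r$ plus a multiple of $\theta$. Applying $P_\theta$ gives the stated decomposition, with $\lambda=A\kappa\ge\mu\rho$ and $r=P_\theta\tilde r$.

By (9), $|\tilde r_i|\lesssim w_i^2$, so $\|r\|\lesssim h^2$. Inserting (9) into $r\cdot\theta^*=\sum_i\tilde r_i(\theta_i^*-\chi\theta_i)$ gives $|r\cdot\theta^*|\lesssim\Gamma$.

**Step 4: the error vanishes at the teacher.** Fix $i$. Let $V'=V-V_i$, and let $K_t=\nabla F(V'+tV_i)-\nabla F(V')$ for $t\in[0,1]$. Since $z_i$ is centered and $(V_i,z_i)$ is independent of $V'$,

$$
\tilde r_i=\int_0^1\mathbb E[(K_t\cdot V_i)z_i]\,dt-\mathbb EK_1\cdot\mathbb E[V_iz_i].
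$$

Because $F(s,0)=0$, we have $|\partial_s^2F(s,y)|\lesssim|y|$. The other second derivatives are bounded. The two components of $K_t$ therefore satisfy

$$
|K_t^{(1)}|\lesssim(|\Delta|+|\Delta_i|)\,|\theta_iz_i|+|\Delta_i|,\qquad
|K_t^{(2)}|\lesssim\|V_i\|.
$$

By Lemma D.2, their $L^2$ norms are $O(\sigma_i)$ and $O(w_i)$. The corresponding components of $V_iz_i$ have $L^2$ norms $O(w_i)$ and $O(\sigma_i)$. Cauchy–Schwarz gives $|\tilde r_i|\lesssim w_i\sigma_i$, and so

$$
|r\cdot\theta^*|\lesssim\|w\|_\infty\,\|\sigma\|\,\|\theta^*-\chi\theta\|\lesssim hD^2. \qquad ∎
$$

## C Proof of Discrete-Time Online SGD Dynamics

Until the proof of Theorem 3.1, $\mathcal P$ is any fixed flat plane containing $\theta^*$. The starting state need not lie in it, so the results can be restarted at stopping times.

### C.1 One-Step Estimate

**Proposition C.1 (Logistic drift).** *There are constants $\nu,c_0,C,d_0>0$ with the following property. If $d\ge d_0$, $0<\delta\le c_0/d$ and the current state has $Y\ge\gamma/(2d)$, then (4) holds for a function $\xi$ of the state and the fresh input.*

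*Proof.* Write

$$
m=\rho_+\chi_+,\qquad e=\Pi\theta,\qquad n=\|e\|_4,\qquad q=\nu^{-4}n^4,\qquad b=d^{-1/4},
$$

so that $Y=m-q$. In Steps 1–3, constants do not depend on $\nu\in(0,1)$, which is chosen last. We take $c_0=\nu^5$ and $d_0\ge\nu^{-20}$, so that $\delta d\le\nu^5$ and $b\le\nu^5$.

**Step 1: consequences of the lower bound on $Y$.** The hypothesis gives $\rho,\chi>0$, $q\le m$ and $dm\gtrsim1$. Therefore

$$
n\le\nu m^{1/4},\qquad h\lesssim n+b\lesssim\min\{\nu,m^{1/4}\}.
$$

In each cubic sum defining $\Gamma$, replace $\theta$ by $\theta-e\in\mathcal P$, one factor at a time. By Hölder's inequality with exponents $(4,4,2)$, each replacement costs $O(n(n+b))$. Flatness then gives

$$
\Gamma\lesssim h^4+b^3+n(n+b)\lesssim\nu\sqrt m .
$$

For small $\nu$, Lemma B.2 applies. Since $m+D^2=1$, we have $\min\{\sqrt m,D^2\}\le2\sqrt m\,D^2$ and $\min\{m,D^2\}\le2mD^2$. With $g_\rho=g^\beta\cdot\beta^*$ and $g_\chi=g^\theta\cdot\theta^*$, the lemma yields

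$$
\mathbb Eg_\rho\ge\mu\chi(1-\rho^2)-C\nu\sqrt m\,D^2,\qquad
\mathbb Eg_\chi\ge\mu\rho(1-\chi^2)-C\nu\sqrt m\,D^2. \tag{10}
$$

All errors will be compared with

$$
M=(\rho^2+\chi^2)D^2+mq.
$$

Note that $mD^2\le M$, and that $q=qD^2+qm\le M$.

**Step 2: the overlaps.** For all real $x,y$,

$$
(\rho+x)_+(\chi+y)_+\ge m+\chi x+\rho y-|xy|.
$$

Indeed, if $\rho+x$ and $\chi+y$ are both negative, the right side is at most $\chi(\rho+x)+\rho y<0$. Otherwise the left side is at least $(\rho+x)(\chi+y)$.

Put $\|g\|^2=\|g^\beta\|^2+\|g^\theta\|^2$. The product of the denominators in (1) is at most $1+\delta^2\|g\|^2$. Using $(1+x)^{-1}\ge1-x$, we obtain $m^+\ge m+\delta J_1-\delta^2R_1$, where

$$
J_1=\chi g_\rho+\rho g_\chi,\qquad
R_1=|g_\rho g_\chi|+\|g\|^2\,|\rho+\delta g_\rho|\,|\chi+\delta g_\chi|.
$$

By (10), (2) and $(\rho+\chi)\sqrt m\le\rho^2+\chi^2$,

$$
\mathbb EJ_1\ge\mu(\rho^2+\chi^2)D^2-C\nu M.
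$$

Tangency gives $g_\rho=g^\beta\cdot(\beta^*-\beta)$ and $g_\chi=g^\theta\cdot(\theta^*-\theta)$. By Lemma D.2, in every fixed $L^p$, these are $O(D^2)$ and $\|g\|^2$ is $O(dD^2)$. Since $\delta\le1/d\lesssim m\le\min\{\rho,\chi\}$, Hölder's inequality gives

$$
\mathbb EJ_1^2\lesssim MD^2,\qquad \|R_1\|_{L^2}\lesssim dmD^2.
$$

**Step 3: the penalty.** Let $v=\Pi g^\theta$. The denominator in (1) is at least one, so $\|e^+\|_4\le\|e+\delta v\|_4$. From $(x+y)^4\le x^4+4x^3y+8x^2y^2+3y^4$ we get $q^+\le q+\delta J_2+\delta^2R_2$, where

$$
J_2=4\nu^{-4}\sum_ie_i^3v_i,\qquad
R_2=\nu^{-4}\sum_i\big(8e_i^2v_i^2+3\delta^2v_i^4\big).
$$

Since $\Pi\theta^*=0$, Lemma B.2 gives $\mathbb Ev=-\lambda\chi e+\Pi r$. The vector $(e_i^3)_i$ has Euclidean norm at most $n^3$, so

$$
\mathbb EJ_2\le-4\mu mq+C\nu^{-4}n^3(n^2+b^2)\le-4\mu mq+C\nu(q+n^3b).
$$

Step 1 gives $n^3b\lesssim m$. Also $n\le\|e\|\le\|\theta-\theta^*\|\lesssim D$, which gives $n^3b\lesssim D^2$. Hence $n^3b\lesssim mD^2$, and

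$$
\mathbb EJ_2\le-4\mu mq+C\nu M.
$$

Finally, Lemma D.2, together with $\|e\|\le1$ and $\delta^2d\le1$, gives

$$
\mathbb EJ_2^2\lesssim\nu^{-8}n^6D^2\le\nu^{-2}MD^2,\qquad
\|R_2\|_{L^2}\lesssim\nu^{-4}D^2\lesssim\nu^{-4}dmD^2.
$$

**Step 4: conclusion.** Set $\xi=J_1-J_2-\delta(R_1+R_2)$, so that $Y^+\ge Y+\delta\xi$. Since $\delta d\le\nu^5$, we have $\delta\|R_1+R_2\|_{L^2}\lesssim\nu mD^2$. Adding the bounds above,

$$
\mathbb E\xi\ge(\mu-C\nu)M,\qquad \mathbb E\xi^2\le C\nu^{-2}MD^2,
$$

with $C$ independent of $\nu$. Fix $\nu$ small enough for Step 1 and so that $C\nu\le\mu/2$. As $1-Y=D^2+q$, we have $D^2\le1-Y$ and $M\ge m(1-Y)\ge Y(1-Y)$. This proves (4). ∎

For the rest of this appendix, $d\ge d_0$, $0<\delta\le c_0/d$ and $\Lambda=1+\mu\delta/16$. We enlarge $d_0$ so that $d_0\ge3$ and $\Lambda\le2$. We write $\xi_t$ for the variable in (4) at step $t$.

### C.2 Weak Recovery Dynamics

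**Lemma C.2 (Escape).** *Suppose $Y_0\ge\gamma/d$, and let $t_{\rm esc}=\inf\{t:Y_t\ge1/2\}$. With probability at least $1-C\delta/Y_0$, we have $Y_t>\Lambda^tY_0/2$ for all $t\le t_{\rm esc}$. In that case $\Lambda^{t_{\rm esc}}<2/Y_0$.*

*Proof.* Let $\tau$ be the first time that $Y_t\ge1/2$ or $Y_t\le\Lambda^tY_0/2$. For $t<\tau$, Proposition C.1 applies and gives $\mathbb E_t\xi_t\ge\mu Y_t/4$.

Set $\zeta_t=\delta\Lambda^{-t-1}\xi_t$ for $t<\tau$, and $\zeta_t=0$ afterwards. By (4), $\mathbb E_t\zeta_t^2\le C\delta\,\mathbb E_t\zeta_t$. For $t<\tau$,

$$
\Lambda^{-t-1}Y_{t+1}-\Lambda^{-t}Y_t
\ge\Lambda^{-t-1}\big(\delta\xi_t-(\Lambda-1)Y_t\big)
\ge\zeta_t-\tfrac12\mathbb E_t\zeta_t.
$$

Apply Lemma D.3 with $y=Y_0/2$. With the stated probability, $\Lambda^{-t}Y_t>Y_0/2$ for all finite $t\le\tau$. Since $Y_t\le1$, this forces $\Lambda^\tau<2/Y_0$. It also rules out the lower exit, so $\tau=t_{\rm esc}$. ∎

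### C.3 Strong Recovery Dynamics

**Lemma C.3 (Contraction).** *Suppose $Y_0\ge1/2$. With probability at least $1-C\delta$, we have $1-Y_t<\frac34\Lambda^{-t}$ for all $t\ge0$.*

*Proof.* Put $U_t=1-Y_t$, and let $\tau$ be the first time that $\Lambda^tU_t\ge3/4$. For $t<\tau$ we have $Y_t>1/4$, so Proposition C.1 applies and gives $\mathbb E_t\xi_t\ge\mu U_t/8$.

Set $\zeta_t=\delta\Lambda^{t+1}\xi_t$ for $t<\tau$, and $\zeta_t=0$ afterwards. Since $\Lambda^{t+1}U_t\le2$ before $\tau$, (4) gives $\mathbb E_t\zeta_t^2\le C\delta\,\mathbb E_t\zeta_t$. For $t<\tau$,

$$
\Lambda^tU_t-\Lambda^{t+1}U_{t+1}
\ge\zeta_t-\Lambda^t(\Lambda-1)U_t
\ge\zeta_t-\tfrac12\mathbb E_t\zeta_t.
$$

Apply Lemma D.3 with $y=1/4$. With the stated probability, $\Lambda^tU_t<U_0+1/4\le3/4$ for all finite $t\le\tau$. Hence $\tau=\infty$. ∎

**Proof of Theorem 3.1.** On $\mathcal E_0$, the plane $\mathcal P=\operatorname{span}(\theta_0,\theta^*)$ is flat and $\Pi\theta_0=0$. Thus $Y_0=\rho_0\chi_0\ge\gamma/d$. Note that $\min\{\rho,\chi\}\ge Y$ whenever $Y>0$.

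Apply Lemma C.2, and then Lemma C.3 from the stopping time $t_{\rm esc}$. With probability at least $1-C\delta d$, we have $Y_t>0$ for all $t$, $\Lambda^{t_{\rm esc}}<2d/\gamma$, and

$$
1-Y_t\le\Lambda^{t_{\rm esc}-t}\le\frac{2d}{\gamma}\Lambda^{-t}\qquad(t\ge t_{\rm esc}).
$$

Since $\log\Lambda\ge\mu\delta/32$, a large enough constant in the definition of $T$ ensures $\Lambda^T\ge4d/\gamma$. Weak recovery follows, with $\mathcal W=\{Y_T\ge1/2\}$.

On $\mathcal W$, apply Lemma C.3 from time $T$ with step size $\delta'$. With conditional probability at least $1-C\delta'\ge1-C/d$,

$$
1-Y_t\le\tfrac34\exp\big(-\mu\delta'(t-T)/32\big)\qquad(t\ge T).
$$

This is at most $\varepsilon$ once $t-T\ge32(\mu\delta')^{-1}\log(1/\varepsilon)$, which proves strong recovery. ∎

## D Auxiliary Lemmas

The first two lemmas use the notation of Section B.2.

### D.1 Stein Bounds

**Lemma D.1.** *Let $\Phi\in C_b^3(\mathbb R^2)$. The following bounds hold with constants that may also depend on $\Phi$.*

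*(a) If $\widetilde V$ is a centered Gaussian vector with the covariance of $V$, then $|\mathbb E\Phi(V)-\mathbb E\Phi(\widetilde V)|\lesssim\sum_iw_i^3$.*

*(b) If $\zeta_i=\zeta(u_i,u_i^*)$ is centered and $\|\zeta_i\|_{L^2}\lesssim1$, then*

$$
\mathbb E[\Phi(V)\zeta_i]=L(\theta_i,\theta_i^*)+Q(\theta_i,\theta_i^*)+O(w_i^3).
$$

*Here $L(\theta_i,\theta_i^*)=\mathbb E\nabla\Phi(V)\cdot\mathbb E[V_i\zeta_i]$ is a linear form and $Q$ is a quadratic form. Their coefficients are $O(1)$ and do not depend on $i$.*

*Proof.* Since $\phi$ is Lipschitz, $\|V_i\|$ is $O(w_i)$ in every fixed $L^p$.

For (a), replace the $V_i$ one at a time by independent centered Gaussian vectors with the same covariances. At the $i$-th replacement, expand $\Phi$ to second order about the sum of the other terms. The Taylor polynomials have equal expectations, and the remainders are $O(w_i^3)$.

For (b), expand $\Phi$ about $V'=V-V_i$, which is independent of $(V_i,\zeta_i)$. The constant term drops out because $\zeta_i$ is centered, leaving

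$$
\mathbb E[\Phi(V)\zeta_i]
=\mathbb E\nabla\Phi(V')\cdot\mathbb E[V_i\zeta_i]
+\tfrac12\big\langle\mathbb E\nabla^2\Phi(V'),\,\mathbb E[V_iV_i^\top\zeta_i]\big\rangle+O(w_i^3).
$$

Since $V_i$ is centered and independent of $V'$, we have $\mathbb E\nabla\Phi(V)-\mathbb E\nabla\Phi(V')=O(w_i^2)$. Also $\mathbb E\nabla^2\Phi(V)-\mathbb E\nabla^2\Phi(V')=O(w_i)$. We may therefore replace $V'$ by $V$ at cost $O(w_i^3)$. The two resulting terms are linear and quadratic in $(\theta_i,\theta_i^*)$. Their coefficients do not depend on $i$, because the pairs $(u_i,u_i^*)$ are identically distributed. ∎

### D.2 Gradient Bounds

**Lemma D.2.** *Let $\rho,\chi\ge0$ and fix $p\ge2$. With constants that may also depend on $p$, for every $a\in\mathbb R^d$,*

$$
\|\Delta_i\|_{L^p}\lesssim\sigma_i,\qquad
\|\Delta\|_{L^p}\lesssim D,\qquad
\|a\cdot g^\theta\|_{L^p}+\|a\cdot g^\beta\|_{L^p}\lesssim D\|a\|.
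$$

*Proof.* We have $\Delta_i=(\theta_i^*-\theta_i)z_i+\theta_i^*(z_i^*-z_i)$ and $|z_i^*-z_i|\lesssim|x_i\cdot(\beta^*-\beta)|$. This gives the first bound. The second follows from (6) and $\|\sigma\|\lesssim D$.

By (8), the variables $a\cdot g^\theta$ and $a\cdot g^\beta$ equal $F(V)$ times, respectively,

$$
\sum_i(P_\theta a)_i\,z_i\qquad\text{and}\qquad\sum_i\theta_i\phi'(u_i)\,(x_i\cdot P_\beta a).
$$

Both sums have independent centered terms, since $x_i\cdot P_\beta a$ is independent of $u_i$. By (6), they are $O(\|a\|)$ in $L^{2p}$. Now use $|F(V)|\lesssim|\Delta|$ and Hölder's inequality. ∎

### D.3 Martingale Bound

**Lemma D.3 (Dubins–Savage, up to a constant).** *Let $a>0$. Let $\zeta_t$ be square-integrable and $\mathcal F_{t+1}$-measurable, with $\mathbb E_t\zeta_t^2\le a\,\mathbb E_t\zeta_t$ for all $t$. Then for every $y>0$,*

$$
\mathbb P\Big(\exists t:\ \sum_{k<t}\big(\zeta_k-\tfrac12\mathbb E_k\zeta_k\big)\le-y\Big)\le\frac{8a}{y}.
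$$

*Proof.* The process $N_t=\sum_{k<t}(\mathbb E_k\zeta_k-\zeta_k)$ is a martingale, and $B_t=y+\frac12\sum_{k<t}\mathbb E_k\zeta_k$ is nondecreasing. The event in question is that $N_t\ge B_t$ for some $t$.

For $j\ge0$, let $N^{(j)}$ keep the $k$-th increment of $N$ only when $B_{k+1}<2^{j+1}y$. This condition is $\mathcal F_k$-measurable, so $N^{(j)}$ is a martingale. Its conditional variances sum to at most $2^{j+2}ay$.

If $N_t\ge B_t$ and $B_t\in[2^jy,2^{j+1}y)$, then $N_t^{(j)}=N_t\ge2^jy$. By Kolmogorov's maximal inequality for martingales, $N^{(j)}$ reaches this level with probability at most $2^{j+2}ay/(2^jy)^2$. Summing over $j$ gives $8a/y$. ∎

## E A Complement on the Sup Norm

Nothing above uses this section. It recovers the auxiliary estimate mentioned after Theorem 3.1. The extra hypothesis below holds on the initialization event of [4].

**Proposition E.1.** *In Theorem 3.1, take $\delta\le c_0\varepsilon/(d\log d)$ with $\varepsilon\le1$, and put $B=d^{-1/2}\log d$. Suppose $\|\theta_0\|_\infty+\|\theta^*\|_\infty\le B$. For large $d$, with probability at least $1-C(\varepsilon+B\log d)$, we have $\max_{t\le T}\|\theta_t\|_\infty\lesssim B$.*

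For fixed $\varepsilon$ and large $d$, the failure probability is thus $O(\varepsilon)$.

*Proof.* Since $\chi_0=o(1)$, unit vectors of $\mathcal P$ have sup norm $O(B)$. Take $p=\log d$, so that $\|\cdot\|_p$ and $\|\cdot\|_\infty$ are within a factor of three. Let $N_t=\|\Pi\theta_t\|_p^2$, so that $N_0=0$. Let $\tau$ be the first time that $N_t>B^2$ or $Y_t\le0$.

Before $\tau$ we have $\|w\|_\infty\lesssim B$, so $h=o(1)$ and Lemma B.2 applies. By (9), $\|\tilde r\|_\infty\lesssim B^2$ and $\|\tilde r\|\lesssim B$. Hence $\|\Pi r\|_\infty=\|\Pi P_\theta\tilde r\|_\infty\lesssim B^2$.

Each coordinate of $v=\Pi g^\theta$ is a bounded factor times $a\cdot z$ for some $\|a\|\le1$. The $z_i$ are independent, centered and sub-Gaussian, so this coordinate has $L^p$ norm $O(\sqrt p)$. Therefore $\mathbb E\|v\|_p^2\lesssim p$.

For $p\ge2$, the function $\Psi=\|\cdot\|_p^2$ satisfies the smoothness inequality [6]

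$$
\Psi(x+y)\le\Psi(x)+\nabla\Psi(x)\cdot y+(p-1)\|y\|_p^2 .
$$

Moreover $\nabla\Psi(x)\cdot x\ge0$ and $|\nabla\Psi(x)\cdot y|\le2\|x\|_p\|y\|_p$. Since $\mathbb Ev=-\lambda\chi\,\Pi\theta+\Pi r$, and normalization only decreases $N$, we obtain for $t<\tau$

$$
\mathbb E_tN_{t+1}\le N_t+C(\delta B^3+\delta^2p^2).
$$

Summing, and using $T\delta\lesssim\log d$, gives $\mathbb EN_{T\wedge\tau}\lesssim B^2(B\log d+\varepsilon)$. Markov's inequality bounds the probability of an exit through $N_t>B^2$ by time $T$. By the proof of Theorem 3.1, an exit through $Y_t\le0$ has probability $O(\delta d)=O(\varepsilon)$. If neither occurs, then $\|\theta_t\|_\infty\lesssim B$ for all $t\le T$. ∎
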